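\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\allowdisplaybreaks

\begin{document}
\title{\LARGE\bf A Direct Stability Proof for Dynamic Event-triggered Systems with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Wang, Sun, Berberich, Wang, Allg\"ower, and Chen for linear systems with a constant delay under dynamic periodic event-triggering. Their linear matrix inequalities are evaluated on a vector that cancels every free matrix. One integration then shows that the state and its derivative are square integrable. No Lyapunov--Krasovskii or looped-functional theorem, free-matrix integral inequality, or Schur complement is needed, and each data-based condition follows by one more substitution. With misprints corrected, the theorem is proved for every admissible triggering parameter $\theta>0$, and for $\theta=0$ along solutions whose dynamic variable stays nonnegative. One correction restores a missing factor equal to the delay $d$, and is unnecessary when $d\le1$. Two scalar examples show that neither this correction nor the restriction for $\theta=0$ can be dropped.
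\end{abstract}

\section{Introduction}
Stability of a sampled-data loop with communication delays is commonly certified by linear matrix inequalities (LMIs). These are usually derived from a Lyapunov--Krasovskii functional \cite{Fridman}, often supplemented by a looped-functional \cite{Seuret}, whose derivative is bounded through integral inequalities \cite{SG13,Zeng}. Event-triggering adds a rule that decides which samples are sent. In a dynamic rule \cite{Girard}, the threshold involves an internal variable that stores the margin left unused by earlier samples.

Wang et al.\ \cite{Wang} combined these tools with the description of noisy data in \cite{Waarde,Berberich}. Their central result, \cite[Theorem 1]{Wang}, is a model-based LMI condition, on which their five data-based theorems rest. Its proof differentiates a functional with six terms, applies a free-matrix integral inequality quoted from \cite{Zeng} to three integrals, takes Schur complements, and appeals to the looped-functional theorem. The passage to data uses the dualization lemma \cite{SW} and the full-block S-procedure. The discrete-time sequel \cite{WangDT} also works with looped-functionals, and we know of no simpler proof of the theorem.

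Our proof starts from the LMIs instead of arriving at them. A negative definite matrix may be evaluated on any vector, including one whose entries do not have the meaning intended in the derivation. We insert midpoints where \cite{Wang} has two integral means, and difference quotients in the rows created by the Schur complements. All free matrices then cancel, and two of the three integral inequalities give way to a single algebraic identity. The remaining scalar inequality can be integrated directly.

Several ingredients have precedents. That free matrices do not sharpen the Jensen and Wirtinger-based bounds was shown in \cite{Briat} and \cite{Gyurkovics}. That the Wirtinger term brings no gain for a functional without a matching integral state was observed in \cite{Zhang}. These facts suggest our substitution. The two-term Bessel inequality that we retain is the Wirtinger-based inequality of \cite{SG13,SG15}. Deducing stability from square integrability is the classical argument of absolute stability and integral quadratic constraints; see \cite{MR}.

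The contributions are the following.
\begin{enumerate}
\item[\textbf{c1)}] A proof of \cite[Theorem 1]{Wang}, read as in Remark \ref{rem:print}, by one substitution and one integration. It covers all admissible $\theta>0$, and $\theta=0$ whenever the dynamic variable stays nonnegative.
\item[\textbf{c2)}] Direct derivations of the data-based analysis and co-design conditions in the same range, with no assumption on the inertia of the data matrix.
\item[\textbf{c3)}] Counterexamples to the printed statement in the two cases left out, namely unrestricted $\theta=0$, and $d>1$ without the missing factor $d$.
\end{enumerate}

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:main} contains the proofs. The counterexamples, on which those proofs do not depend, are in Section \ref{sec:ex}. Section \ref{sec:end} concludes. All references to \cite{Wang} concern its arXiv text.

{\it Notation.} For a symmetric matrix $M$, definite or not, $M[v]:=v^\top Mv$. We write $\Sym\{M\}:=M+M^\top$, $\col\{\cdots\}$ for vertical stacking, $\ast$ for a block determined by symmetry, and $\|\cdot\|$ for the Euclidean norm.

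\section{Preliminaries}\label{sec:pre}
\subsection{Sampled-data system with delay}
Fix a sampling interval $h>0$ and a delay $d>0$. The sample $x_j:=x(jh)$, if it is sent, reaches the controller at $\tau_j:=jh+d$. Let $\hat x_j$ be the latest of $x_0,\dots,x_j$ that has been sent. The closed loop is
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t),\quad t\in[0,d),\qquad
\dot x(t)=Ax(t)+BK\hat x_j,\quad t\in[\tau_j,\tau_{j+1}),
\end{equation}
where $x(t)\in\mathbb R^n$ and $K\in\mathbb R^{m\times n}$. Its solutions are continuous and piecewise $C^1$ on $[0,\infty)$.

\subsection{Dynamic event-triggering scheme}
Let $\Omega\succ0$, $\sigma_1,\sigma_2,\lambda>0$, $\theta\ge0$, and
\[
\rho(x,\hat x):=\sigma_1\Omega[x]+\sigma_2\Omega[\hat x]-\Omega[x-\hat x].
\]
Starting from $\hat x_0=x_0$ and $\eta_0\ge0$, the scheme of \cite{Wang} reads
\begin{equation}\label{eq:trig}
\hat x_j=\begin{cases}x_j,&\eta_j+\theta\rho(x_j,\hat x_{j-1})<0,\\ \hat x_{j-1},&\text{otherwise,}\end{cases}
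\qquad \eta_{j+1}=(1-\lambda)\eta_j+\rho_j,\qquad \rho_j:=\rho(x_j,\hat x_j).
\end{equation}
Call $\theta>0$ \emph{admissible} if $1-\lambda-1/\theta\ge0$. In that case $\eta_j\ge0$ for all $j$, by the induction of \cite[Lemma 3]{Wang}, which we repeat. Suppose $\eta_j\ge0$. If $x_j$ is sent then $\rho_j\ge0$, and otherwise $\rho_j\ge-\eta_j/\theta$. Either way, $\eta_{j+1}\ge(1-\lambda-1/\theta)\eta_j\ge0$. Summing the recursion now gives
\begin{equation}\label{eq:sum}
\sum_{j<J}\rho_j=\eta_J-\eta_0+\lambda\sum_{j<J}\eta_j\ \ge\ -\eta_0+\lambda\sum_{j<J}\eta_j .
\end{equation}

\section{Main Results}\label{sec:main}
\subsection{Model-based stability analysis}
The decision variables of \cite{Wang} are positive definite matrices $P$ of order $3n$, $Z$ of order $2n$, and $T,R_1,R_2,\Omega$ of order $n$, a symmetric $S$ of order $2n$, and free matrices $N,M_1,M_2\in\mathbb R^{10n\times2n}$ and $F\in\mathbb R^{10n\times n}$. Let $L_i\in\mathbb R^{n\times10n}$ select the $i$th of ten blocks, and put
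\begin{align*}
\Pi_1&:=\col\{L_1,L_2,0\},&\Pi_2&:=\col\{0,0,L_5\},&\Pi_3&:=\col\{L_3,L_4,L_1-L_2\},\\
\Pi_4&:=\col\{L_1,L_3\},&\Pi_5&:=\col\{L_2,L_4\},&\Pi_6&:=\col\{L_1-L_2,\,L_1+L_2-2L_5\},
\end{align*}
\[
\Pi_7:=\col\{L_6,L_7\},\quad
\Pi_8:=\col\{L_1-L_6,\,L_1+L_6-2L_8\},\quad
\Pi_9:=\col\{L_2-L_7,\,L_2+L_7-2L_9\},
\]
\begin{align*}
\Xi_0&:=\Sym\{(\Pi_1+d\Pi_2)^\top P\Pi_3+N\Pi_6+M_1\Pi_8+M_2\Pi_9\}
+\gamma L_3^\top TL_3+\Pi_4^\top Z\Pi_4-\Pi_5^\top Z\Pi_5,\\
\Xi_a&:=\Pi_7^\top S\Pi_7+L_3^\top R_1L_3+L_4^\top R_2L_4,\qquad \Xi_b:=-\Pi_7^\top S\Pi_7,\\
\Psi&:=\Sym\{F(AL_1+BKL_{10}-L_3)\},\\
\mathcal O&:=\sigma_1L_7^\top\Omega L_7+\sigma_2L_{10}^\top\Omega L_{10}-(L_7-L_{10})^\top\Omega(L_7-L_{10}),\\
\mathcal T&:=-\diag\{T,3T\},\qquad \mathcal R:=-\diag\{R_1,3R_1,R_2,3R_2\},\qquad \mathcal M:=[M_1\ M_2].
\end{align*}
Here $\gamma$ stands either for $d$ or for $1$; see Remark \ref{rem:print}. For a symmetric matrix $\Phi$ of order $10n$, define
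\[
\Lambda_1(\Phi):=\begin{bmatrix}\Xi_0+h\Xi_a+\Phi+\mathcal O&dN\\ \ast&d\mathcal T\end{bmatrix},\qquad
\Lambda_2(\Phi):=\begin{bmatrix}\Xi_0+h\Xi_b+\Phi+\mathcal O&dN&h\mathcal M\\ \ast&d\mathcal T&0\\ \ast&\ast&h\mathcal R\end{bmatrix}.
\]
Finally, let $\mathcal H:=[\underline h,\bar h]\times[\underline d,\bar d]$ with $\underline h,\underline d>0$.

\begin{Theorem}[Model-based condition]\label{th:model}
Let $\theta>0$ be admissible, and suppose that
\begin{equation}\label{eq:lmi}
\Lambda_1(\Psi)\prec0,\qquad\Lambda_2(\Psi)\prec0
\end{equation}
at the vertices of $\mathcal H$. Let $(h,d)\in\mathcal H$ satisfy $d\le\gamma$, which is automatic for $\gamma=d$. Then system \eqref{eq:sys}--\eqref{eq:trig} is globally asymptotically stable. Precisely, there is a constant $\beta$ such that every solution satisfies
\begin{equation}\label{eq:claim}
\sup_{t\ge0}\|x(t)\|^2+\sum_{j\ge0}\eta_j\le\beta\big(\|x(0)\|^2+\eta_0\big),\qquad x(t)\to0,\qquad\eta_j\to0 .
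\end{equation}
If instead $\theta=0$, then \eqref{eq:claim} holds for every solution with $\eta_j\ge0$ for all $j$.
\end{Theorem}

\begin{proof}
The matrices $\Lambda_i:=\Lambda_i(\Psi)$ are affine in $(h,d)$. Hence $\Lambda_1,\Lambda_2\preceq-\kappa I$ at the given point, for some $\kappa>0$.

\emph{Step 1 (Substitution).} Put
\[
\phi:=\col\{x,\dot x\},\qquad y(t):=\col\{x(t),x(t-d)\},\qquad
\bar x(t):=\frac1d\int_{t-d}^tx,\qquad \zeta:=\col\{y,d\bar x\},
\]
and let $y_j:=y(\tau_j)$ and $R:=\diag\{R_1,R_2\}$. At a time $t=\tau_j+s$, $0<s<h$, where $\dot y$ exists, set
\[
\xi:=\col\Big\{y,\ \dot y,\ \bar x,\ y_j,\ \frac{y+y_j}2,\ \hat x_j\Big\}\in\mathbb R^{10n},\qquad
\begin{bmatrix}a\\b\end{bmatrix}:=\frac{\Pi_6\xi}d,\qquad
c=\begin{bmatrix}c_1\\c_2\end{bmatrix}:=\frac{y-y_j}s .
\]
Since $\phi(t-d)$ is part of $\xi$,
\[
\Big(1-\frac sh\Big)\Lambda_1\big[\col\{\xi,-a,-b\}\big]
+\frac sh\,\Lambda_2\big[\col\{\xi,-a,-b,-c_1,0,-c_2,0\}\big]\le-\kappa\|\phi(t-d)\|^2 .
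\]
On the left, the free matrices $N$, $M_1$, $M_2$, $F$ act on the respective vectors
\[
\Pi_6\xi-d\col\{a,b\},\qquad \Pi_8\xi-s\col\{c_1,0\},\qquad \Pi_9\xi-s\col\{c_2,0\},\qquad Ax+BK\hat x_j-\dot x,
\]
all of which are zero. As $(\Pi_1+d\Pi_2)\xi=\zeta$, $\Pi_3\xi=\dot\zeta$, $\mathcal O[\xi]=\rho_j$, and $\gamma\ge d$, we are left with
\begin{equation}\label{eq:scalar}
\begin{aligned}
\kappa\|\phi(t-d)\|^2+\rho_j+2\zeta^\top P\dot\zeta
&+\big\{(h-2s)S[y_j]+(h-s)R[\dot y]-sR[c]\big\}\\
&\le Z[\phi(t-d)]-Z[\phi(t)]+d\big(T[a]+3T[b]-T[\dot x(t)]\big).
\end{aligned}
\end{equation}

\emph{Step 2 (Integration).} Because $s\dot c=\dot y-c$, the expression in braces equals
\begin{equation}\label{eq:square}
\frac{\mathrm d}{\mathrm ds}\Big(s(h-s)\big(S[y_j]+R[c]\big)\Big)+(h-s)R[\dot y-c].
\end{equation}
The slope $c$ is bounded on $0<s<h$, so \eqref{eq:square} has a nonnegative integral over each sampling period.

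For the right side of \eqref{eq:scalar}, note that $a=\int_0^1\dot x(t-rd)\,\mathrm dr$ and, by parts, $b=\int_0^1(1-2r)\dot x(t-rd)\,\mathrm dr$. Expanding $\int_0^1T[\dot x(t-rd)-a-3(1-2r)b]\,\mathrm dr\ge0$ gives Bessel's inequality
\[
T[a]+3T[b]\le\int_0^1T[\dot x(t-rd)]\,\mathrm dr .
\]
With this bound, the right side consists of differences $g(t-rd)-g(t)$ with $g\ge0$ and $0\le r\le1$. Such a difference satisfies $\int_d^{\tau_J}\big(g(t-rd)-g(t)\big)\mathrm dt\le\int_0^dg$.

Now integrate \eqref{eq:scalar} over $[d,\tau_J]$, discard $P[\zeta(\tau_J)]\ge0$, apply \eqref{eq:sum}, and let $J\to\infty$. The result is
\begin{equation}\label{eq:energy}
\kappa\int_0^\infty\|\phi\|^2+h\lambda\sum_{j\ge0}\eta_j\ \le\ h\eta_0+P[\zeta(d)]+\int_0^d\big(Z[\phi]+dT[\dot x]\big).
\end{equation}
Since $x(t)=e^{At}x(0)$ on $[0,d]$, the right side is at most a constant times $\|x(0)\|^2+\eta_0$. In particular, $\eta_j\to0$. Both $\|x\|^2$ and the modulus of its derivative are at most $\|\phi\|^2$, which is integrable. Thus $\|x\|^2$ has a limit, the limit is zero, and $\|x(t)\|^2\le\int_t^\infty\|\phi\|^2$. This proves \eqref{eq:claim}. The parameter $\theta$ entered only through $\eta_j\ge0$, which gives the last assertion.
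\end{proof}

\begin{Remark}[Relation to the printed statement]\label{rem:print}
Apart from slips in transposes and symbols, \cite[Theorem 1]{Wang} omits $K$ from $\Psi$, has $L_4$ for $L_5$ in $\Pi_2$, and has $\mathcal T$ in $\Xi_0$ where only $T$ fits. We have used the forms dictated by the closed-loop equation and the functional in that paper. The term $L_3^\top TL_3$ is printed with coefficient $\gamma=1$, whereas differentiating that functional gives $\gamma=d$. Theorem \ref{th:model} covers $\gamma=d$ for all delays, and $\gamma=1$ for $d\le1$. The printed theorem also admits $\theta=0$, where its proof takes $\eta_j\ge0$ for granted. Section \ref{sec:ex} shows that the statement is false in general in the two remaining cases. The assumption $\bar d<h$ of \cite[Remark 4]{Wang} is not needed.
\end{Remark}

\begin{Remark}[Comparison of the proofs]
The boundary terms in Step 2 are counterparts of terms in the functional of \cite{Wang}, as one expects, since the LMIs came from it. The saving is that nothing has to be assembled, bounded with free matrices, and converted back into the LMIs. The proof inverts no matrix, never forms the means of $x$ over $[\tau_j,t]$ and $[\tau_j-d,t-d]$, and quotes no stability theorem. The terms in $S$, $R_1$, $R_2$ are handled together by \eqref{eq:square}, a completion of squares of the kind familiar from Hardy's inequality. Boundedness and convergence, also between samples, both come from \eqref{eq:energy}.
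\end{Remark}

\subsection{Data-based stability analysis}
As in \cite{Waarde,Berberich,Wang}, let data matrices $\dot X,X,U$, a matrix $B_w$, and a symmetric matrix $\mathcal Q=\left[\begin{smallmatrix}Q_d&S_d\\ \ast&R_d\end{smallmatrix}\right]$ with $Q_d\prec0$ be given. A model is \emph{consistent} with the data if
\[
\dot X=AX+BU+B_wW\quad\text{for some $W$ with}\quad[W\ I]\,\mathcal Q\,[W\ I]^\top\succeq0 .
\]
The following notation treats unknown and known $B$ together. In this subsection, $G=I$ and $K_c=K$.
\[
\begin{array}{l|ccccc}
&\Delta&\mathcal Z&Y&C&D\\ \hline
B\text{ unknown}&[A\ B]&\col\{X,U\}&\dot X&\col\{GL_1,K_cL_{10}\}&-GL_3\\
B\text{ known}&A&X&\dot X-BU&GL_1&BK_cL_{10}-GL_3
\end{array}
\]
In both cases $Y=\Delta\mathcal Z+B_wW$ and $\Delta C+D=AGL_1+BK_cL_{10}-GL_3$. Put
\[
\Theta:=E\mathcal QE^\top,\qquad E:=\begin{bmatrix}-\mathcal Z&0\\Y&B_w\end{bmatrix}.
\]
The first part of the next lemma is from \cite{Waarde,Berberich}. The second is the only consequence of the dualization lemma \cite[Lemma 4.9]{SW} that is needed, and we prove it without counting eigenvalues.

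\begin{Lemma}[Signs of the data form]\label{lem:sign}
For a consistent model, $\Theta[\col\{\Delta^\top p,p\}]\ge0$ for all $p$. If $\Theta$ is invertible, then also $\Theta^{-1}[\col\{z,-\Delta z\}]\le0$ for all $z$.
\end{Lemma}
\begin{proof}
The first claim follows from $E^\top\col\{\Delta^\top p,p\}=[W\ I]^\top B_w^\top p$. For the second, let $f:=\Theta^{-1}\col\{z,-\Delta z\}$, let $p$ consist of the last $n$ entries of $f$, and let $q:=\col\{\Delta^\top p,p\}$. Then $q^\top\Theta f=0$, and $f-q=\col\{v,0\}$ for some $v$. Therefore
\[
\Theta^{-1}[\col\{z,-\Delta z\}]=\Theta[f]\le\Theta[f]+\Theta[q]=\Theta[f-q]=Q_d[\mathcal Z^\top v]\le0.\qedhere
\]
\end{proof}

Up to misprinted symbols, indices, and transposes, all data-based conditions of \cite{Wang} have the form
\begin{equation}\label{eq:border}
\begin{bmatrix}\Gamma_{11}&[\Gamma_{12}\ \ 0]\\ \ast&\Lambda_i(\Gamma_{22})\end{bmatrix}\prec0,\qquad i=1,2,\quad\text{at the vertices of }\mathcal H,
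\end{equation}
where $\Gamma=\left[\begin{smallmatrix}\Gamma_{11}&\Gamma_{12}\\ \ast&\Gamma_{22}\end{smallmatrix}\right]$ is symmetric and $\Gamma_{22}$ has order $10n$. The next result corresponds to \cite[Theorems 2 and 3]{Wang}.

\begin{Theorem}[Data-based condition]\label{th:data}
Suppose that $\Theta$ is invertible and that \eqref{eq:border} holds, for some $\varepsilon>0$, with
\[
\Gamma=\begin{bmatrix}0&F^\top\\F&\Sym\{FD\}\end{bmatrix}
-\varepsilon\begin{bmatrix}0&C\\-I&0\end{bmatrix}^\top\Theta^{-1}\begin{bmatrix}0&C\\-I&0\end{bmatrix}.
\]
Then the conclusions of Theorem \ref{th:model}, under its conditions on $\theta$ and $d$, hold for every consistent model.
\end{Theorem}
\begin{proof}
For any $\xi\in\mathbb R^{10n}$, Lemma \ref{lem:sign} with $z=C\xi$ gives
\[
\Gamma[\col\{\Delta C\xi,\xi\}]\ge2\xi^\top F(\Delta C+D)\xi=\Psi[\xi].
\]
Let $v\ne0$ have $\xi$ as its first $10n$ entries. Evaluating \eqref{eq:border} on $\col\{\Delta C\xi,v\}$ yields $\Lambda_i(\Psi)[v]<0$. Hence \eqref{eq:lmi} holds.
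\end{proof}

\subsection{Data-based co-design}
The co-design results \cite[Theorems 4--6]{Wang} follow in the same way. Here the argument is the S-procedure step of \cite{Wang}, written out for completeness. The change of coordinates also transforms the triggering matrix, as is made explicit in \cite{WangDT}.

\begin{Theorem}[Co-design]\label{th:design}
Let either $G=I$ and $H\in\mathbb R^{10n\times n}$ be arbitrary, or $G\in\mathbb R^{n\times n}$ be arbitrary and $H=L_1^\top+\epsilon L_3^\top$ with $\epsilon>0$. Suppose that \eqref{eq:border} holds, for some $K_c$ and $\varepsilon>0$, with
\[
\Gamma=\begin{bmatrix}0&C\\C^\top&\Sym\{HD\}\end{bmatrix}+\varepsilon\diag\{I,H\}\,\Theta\,\diag\{I,H^\top\}.
\]
Then $G$ is invertible. With the gain $K_cG^{-1}$ and the triggering matrix $G^{-\top}\Omega G^{-1}$, the conclusions of Theorem \ref{th:model}, under its conditions on $\theta$ and $d$, hold for every consistent model.
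\end{Theorem}
\begin{proof}
Let $\Phi:=\Sym\{H(\Delta C+D)\}$. Lemma \ref{lem:sign} gives $\Gamma[\col\{\Delta^\top H^\top\xi,\xi\}]\ge\Phi[\xi]$, so $\Lambda_i(\Phi)\prec0$ as before. In the second case, the third diagonal block of $\Lambda_1(\Phi)$ is $\gamma T+Z_{22}+hR_1-\epsilon\Sym\{G\}$, where $Z_{22}$ is the lower right block of $Z$. Hence $\Sym\{G\}\succ0$, and $G$ is invertible. Now $\Phi$ is the matrix $\Psi$ for the system $(G^{-1}AG,G^{-1}B,K_c)$ with $F=HG$. Apply Theorem \ref{th:model} to the state $G^{-1}x$.
\end{proof}

\section{Examples}\label{sec:ex}
Two examples show that the conditions on $\theta$ and $d$ in Theorem \ref{th:model} cannot be omitted. Both use $n=m=1$, $A=0$, $B=1$, $K=-1.1/h$, and $d<h$. With $\mu:=d/h$ and $\hat x_{-1}:=0$, the samples obey
\begin{equation}\label{eq:rec}
x_{j+1}=x_j-1.1\big(\mu\hat x_{j-1}+(1-\mu)\hat x_j\big).
\end{equation}

(\emph{Feasibility}) We first show that there is $\delta>0$ such that \eqref{eq:lmi} is feasible on a rectangle around $(h,d)$ whenever $\gamma d/h^2$, $\sigma_1$, and $\sigma_2$ are at most $\delta$. For $\nu>0$, take
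\begin{gather*}
P=\diag\{h/1.1,0,0\},\quad Z=\diag\{0,1.01h^2\},\quad S=\diag\{0,1/(4h)\},\quad R_1=0.01h,\quad R_2=h,\quad T=\nu d,\\
\Omega=\nu,\quad N=-\nu\Pi_6^\top,\quad M_1=-0.01\Pi_8^\top,\quad M_2=-\Pi_9^\top,\quad F=\tfrac{\nu h}2(hL_3+1.1L_{10})^\top .
\end{gather*}
Let $\omega$ be $\xi\in\mathbb R^{10}$ with its third and fourth entries multiplied by $h$. The Schur complement of $\Lambda_i(\Psi)$ onto its leading block, evaluated on $\xi$, is at most
\[
q_i-\nu p+\nu\big(\gamma dh^{-2}\omega_3^2+\sigma_1\omega_7^2+\sigma_2\omega_{10}^2\big),
\]
where
\begin{align*}
p&:=\|\Pi_6\omega\|^2+(\omega_3+1.1\omega_{10})^2+(\omega_7-\omega_{10})^2,\\
q_0&:=\tfrac2{1.1}\omega_1\omega_3+1.02\omega_3^2-0.01\omega_4^2-0.01\|\Pi_8\omega\|^2,\\
q_1&:=q_0+\tfrac14\omega_7^2-2\|\Pi_9\omega\|^2,\qquad q_2:=q_0-\tfrac14\omega_7^2-\|\Pi_9\omega\|^2 .
\end{align*}
On the subspace $p=0$, write $\omega_7=\omega_{10}=z$, $\omega_3=-1.1z$, and $\omega_1=\omega_2=\omega_5=z+e$. There $q_1$ and $q_2$ equal the negative definite forms
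\[
-0.5158z^2-2ze-2e^2\qquad\text{and}\qquad-1.0158z^2-2ze-e^2,
\]
minus positive multiples of $\omega_4^2$, $\|\Pi_8\omega\|^2$, and $(\omega_2+\omega_7-2\omega_9)^2$. Both are therefore negative definite on this subspace. By compactness of the unit sphere, $q_1-\nu p$ and $q_2-\nu p$ are negative definite on $\mathbb R^{10}$ for some large $\nu$. These forms do not involve $h$, $d$, $\sigma_1$, or $\sigma_2$, so a sufficiently small $\delta$ gives \eqref{eq:lmi} at $(h,d)$. The strict inequalities persist when small positive multiples of $I$ are added to $P$ and $Z$, and they then hold on a small rectangle around $(h,d)$.

\begin{Example}[The case $\theta=0$]
Take $\theta=0$, $\lambda=1$, $h=1$, and $d=\sigma_1=\sigma_2=\min\{\delta,0.04\}$. The LMIs are feasible for either value of $\gamma$. A sample $j\ge1$ is sent exactly when $\eta_j=\rho_{j-1}<0$.

Suppose that $x_j\ne0$ is sent and $|\hat x_{j-1}|\le|x_j|$. This holds for $j=0$ if $x_0\ne0$. Then $\rho_j\ge0$, so $x_{j+1}$ is not sent. By \eqref{eq:rec},
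\[
x_{j+1}/x_j=-0.1+1.1\mu\,(1-\hat x_{j-1}/x_j)\in[-0.1,-0.01].
\]
Hence $\rho_{j+1}<0$, and $x_{j+2}=x_{j+1}-1.1x_j$ is sent. Moreover, $|x_{j+2}|\ge1.11|x_j|=1.11|\hat x_{j+1}|$. By induction, $|x_{2j}|\ge1.11^j|x_0|$, so the closed loop is unstable.
\end{Example}

\begin{Example}[The coefficient $\gamma=1$ with $d>1$]
Take $\gamma=1$, $h=\max\{2,1/\delta\}$, $d=0.95h$, $\theta=2$, $\lambda=1/2$, $\eta_0=0$, and $\sigma_1=\sigma_2=\sigma\le\min\{\delta,1/4\}$. The LMIs are feasible and $\theta$ is admissible. With $e_j:=\hat x_j-x_j$ and $x_{-1}=e_{-1}=0$, equation \eqref{eq:rec} becomes
\[
x_{j+1}=0.945x_j-1.045x_{j-1}-0.055e_j-1.045e_{j-1}.
\]
The form $Q_j:=x_j^2-0.945x_jx_{j-1}+1.045x_{j-1}^2$ is positive definite, with $Q_j\ge x_j^2/2$. Without the error terms it would satisfy $Q_{j+1}=1.045Q_j$. Young's inequality thus gives
\[
Q_{j+1}\ge1.04Q_j-\beta_0(e_j^2+e_{j-1}^2)
\]
for an absolute constant $\beta_0$. By \eqref{eq:sum}, $\sum_{j<J}\rho_j\ge0$. Hence $\sum_{j<J}e_j^2\le\sigma\sum_{j<J}(3x_j^2+2e_j^2)$, and so $\sum_{j<J}e_j^2\le12\sigma\sum_{j<J}Q_j$. Consequently,
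\[
Q_J-Q_0\ge(0.04-24\beta_0\sigma)\sum_{j<J}Q_j .
\]
For small $\sigma$, we obtain $Q_J\ge Q_0=x_0^2$ for all $J$. No solution with $x_0\ne0$ tends to zero.
\end{Example}

\section{Concluding Remarks}\label{sec:end}
A suitable test vector turns the LMIs of \cite{Wang} into the scalar inequality \eqref{eq:scalar}, and stability follows by integrating it. The triggering rule enters only through $\eta_j\ge0$ and \eqref{eq:sum}, and the data enter only through Lemma \ref{lem:sign}. This proves the corrected model- and data-based conditions for all admissible $\theta>0$. The examples show that the factor $d$ is needed in general, and that the clause $\theta=0$ requires an additional hypothesis such as $\eta_j\ge0$.

\end{document}
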